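# On real parameter sets of fractional box dimension no prior is asymptotically Shannon optimal, and optimal priors need not converge

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In 1994, Clarke and Barron showed that Jeffreys' prior asymptotically attains the capacity $\mathcal C_n$ of a regular iid experiment. In 1998, Scholl deduced that the Shannon optimal priors converge to it, provided that the compact parameter set has interior points. We keep the family regular, drop this proviso, and show that both conclusions can fail.

For one real parameter, every prior misses the capacity by a fixed amount for infinitely many $n$, unless the box dimension of the parameter set exists and is $0$ or $1$. For several parameters, every prior suffers such a loss if $\mathcal C_n=\frac s2\log n+O(1)$ with non-integer $s$. Here $O(1)$ cannot be weakened to $o(\log n)$.

The optimal priors of the Bernoulli experiment diverge on suitable self-similar sets of every dimension $s\in(0,1)$. On non-lattice self-similar subsets of the line with disjoint pieces, the optimal priors of every regular family converge to $s$-dimensional Hausdorff measure weighted by the power $s/2$ of the Fisher information.

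*Keywords*: Jeffreys' prior, Shannon optimal priors, reference prior, minimax risk, channel capacity, box dimension, self-similar set

## 1. INTRODUCTION

In 1979, J.M. Bernardo proposed to derive a noninformative prior by maximizing the information that a large sample carries about the parameter. Two theorems support this proposal in regular experiments. By Clarke and Barron (1994), one fixed prior, that of Jeffreys, comes within $o(1)$ of the maximum. By Scholl (1998), the exact maximizers converge weakly to this prior.

The first of Scholl's conditions is that the parameter set $\Theta$ has non-void interior. In his conclusion he observes that on a finite set the limit is the uniform distribution instead. So the Fisher information enters with exponent $1/2$ on an interval and with exponent $0$ on a finite set. We ask how much of the theory survives between these extremes.

Later work has described the fine structure of optimal priors on intervals, see Abbott and Machta (2019) and Firdaus, Barletta and Dytso (2026). For general parameter sets, Haussler and Opper (1997) expressed the leading term of the capacity through the metric dimension. That term is too coarse for our question, which depends on the capacity up to $o(1)$. Wu and Verdú (2011) found oscillations in the Gaussian channel with a fixed Cantor input, and Lê and Tuzhilin (2020) proposed Hausdorff measure in the Fisher metric as an objective prior. We know of no earlier result on limits of optimal priors on fractal sets, and of no converse to the theorem of Clarke and Barron.

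Our main result, Theorem 7, is such a converse. If $\Theta\subset\mathbb R$ carries an asymptotically optimal prior, then its box dimension is $0$ or $1$. Nothing but compactness is assumed of $\Theta$. In $\mathbb R^d$ the dimension must again be an integer, under a growth condition which cannot be omitted.

The two classical theorems also come apart. On non-lattice self-similar Cantor sets in the line the optimal priors do converge, according to a fractional version of Jeffreys' rule, although their limit is not asymptotically optimal. On certain lattice sets they do not converge at all.

Two ideas are borrowed from geometry. The renewal argument of Section 4 follows Lalley's (1988) treatment of packing numbers. For the failure of packing asymptotics on Cantor sets see also Borodachov, Hardin and Saff (2007). Theorem 7 is an information theoretic analogue of the density theorem of Marstrand (1964). Its proof uses tangent measures (Preiss, 1987) and the analyticity argument of Kirchheim and Preiss (2002). In information theory, the use of analyticity goes back to Smith (1971).

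Section 2 gives a Gaussian approximation of the information rate that is uniform over all priors on a small ball. Section 3 extends Scholl's decomposition of orthogonal experiments. Section 4 treats convergence and divergence, Section 5 proves the lower bound, and Section 6 discusses what remains open.

## 2. INFORMATION THEORETIC PRELIMINARIES

Let $U\subseteq\mathbb R^d$ be open, and let $(P_\theta)_{\theta\in U}$ have densities $f_\theta$ with respect to a $\sigma$-finite measure $\mu$. We call the family **regular** if it fulfils the following conditions, which are assumed throughout.

**Conditions 1:**

1. *The map $\theta\mapsto\sqrt{f_\theta}\in L^2(\mu)$ is one-to-one and continuously Fréchet differentiable.*
2. *The Fisher information $I(\theta)$ is positive definite.*

The Bernoulli, Poisson and normal location families are regular. The parameter set is an arbitrary non-empty compact $\Theta\subset U$. We put $A(\theta):=I(\theta)^{1/2}$. The letter $C$ denotes constants which may change from line to line.

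We use two classical consequences of regularity. First, the Hellinger and Euclidean distances are comparable on $\Theta$. Hence the variational distance between $P^n_\theta$ and $P^n_{\theta'}$ is at most $C\sqrt n|\theta-\theta'|$. Also, every Hellinger ball in $\Theta$ is covered by boundedly many balls of half its radius. By Le Cam (1973) and Birgé (1983), this yields estimators with

$$\sup_{\theta\in\Theta}E_\theta|\hat\theta_n-\theta|\le Cn^{-1/2}.\tag{1}$$

Second, the family is locally asymptotically normal, uniformly on compact sets (Bickel et al., 1993, Proposition 2.1.2). Thus, if $\theta_n\to\theta$ and $h_{n,i}\to h_i$ for $i\le k$, the experiments $(P^n_{\theta_n+h_{n,i}/\sqrt n})_{i\le k}$ converge to $(N(A(\theta)h_i,\mathrm{Id}))_{i\le k}$. This means that the likelihood ratios converge jointly in law under each hypothesis.

We write $H$ for entropy, $\mathcal I(\cdot\,;\cdot)$ for mutual information and $K$ for the Kullback Leibler distance.

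**Definition 1:** *The **information rate** of a prior $\varphi$ is $\mathcal I_n(\varphi):=\mathcal I(\theta;X^n)$. Its supremum over the priors on $B\subseteq\Theta$ is the **capacity** $\mathcal C_n(B)$, and $\mathcal C_n:=\mathcal C_n(\Theta)$. A prior attaining $\mathcal C_n$ is **optimal**. A sequence $(\varphi_n)$ is **asymptotically optimal** if $\mathcal C_n-\mathcal I_n(\varphi_n)\to0$. A single prior is asymptotically optimal if the constant sequence is.*

Optimal priors exist in exponential families (Scholl, 1998, Section 2). Our results cover all asymptotically optimal sequences.

Let $Z$ be standard normal in $\mathbb R^d$. Put $G(\varphi,A):=\mathcal I(\theta;A\theta+Z)$, and let $\Gamma(B)$ be the supremum of $G(\varphi,\mathrm{Id})$ over the priors on $B$. If $|Ax|\le|A'x|\le a|Ax|$ for all $x$, then

$$0\le G(\varphi,A')-G(\varphi,A)\le d\log a.\tag{2}$$

Indeed, data processing gives monotonicity, and the differential entropies satisfy $H(aY+Z)=d\log a+H(Y+Z/a)\le d\log a+H(Y+Z)$.

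Call a non-zero measure $\nu$ on $\mathbb R^d$ **tempered** if $\nu\{|y|\le R\}$ is finite and grows at most polynomially in $R$. For such a measure set

$$D_\nu(t,x):=-E\log\int e^{tZ\cdot(y-x)-t^2|y-x|^2/2}\,\nu(dy).$$

For a probability measure, this is the Kullback Leibler distance of $N(tx,\mathrm{Id})$ from the corresponding mixture. The inequality $z\cdot h\le|z|^2+|h|^2/4$ and Jensen's inequality give

$$-d-\log\int e^{-t^2|y-x|^2/4}\nu(dy)\;\le\; D_\nu(t,x)\;\le\;-\log\int e^{-t^2|y-x|^2/2}\nu(dy).\tag{3}$$

For a prior $\nu$ on a bounded set $B$ we have

$$\int D_\nu(t,x)\,\nu(dx)=G(\nu,t\,\mathrm{Id}),\qquad \log\int e^{D_\nu(t,x)}\nu(dx)\le\Gamma(tB).\tag{4}$$

The inequality is due to Arimoto (1972) and Blahut (1972). It holds because, by data processing, the prior $\nu'\propto e^{D_\nu}\nu$ has information rate at least $\int D_\nu\,d\nu'-K(\nu',\nu)$.

The next theorem takes the place of Clarke and Barron's expansion, which is not available for singular priors.

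**Theorem 1:** *For every $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that*

$$|\mathcal I_n(\varphi)-G(\varphi,\sqrt nA(\theta_0))|\le\varepsilon$$

*for all $n\ge n_0$, all $\theta_0\in\Theta$, and all priors $\varphi$ on $\{\theta\in\Theta:|\theta-\theta_0|\le\eta\}$.*

**Proof:** By compactness and (2), it suffices to take priors $\varphi_n$ whose supports shrink to a point $\theta_*$, along any sequence of sample sizes, and to show that $\mathcal I_n(\varphi_n)-G(\varphi_n,\sqrt nA(\theta_*))\to0$.

Let $h$ be the binary entropy and put $\beta(\tau,k):=h(\tau)+\tau\log k$. Suppose that $J$ takes $k$ values and that, given $J$, the laws of $X$ and $X'$ are within variational distance $\tau\le1/2$. Then

$$|\mathcal I(J;X)-\mathcal I(J;X')|\le\beta(\tau,k).\tag{5}$$

To see this, couple $X$ and $X'$ so that they agree off an event $E$ of probability at most $\tau$. Then $H(J|X)\le\beta+P(E^c)H(J|X',E^c)\le\beta+H(J|X')$, and symmetrically.

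*Step 1.* Suppose the supports have diameter at most $L/\sqrt n$. Let $J_i$ be the cube containing $\theta$ in the dyadic grid of side $2^{-i}/\sqrt n$. For large $k$, (5) gives

$$0\le\mathcal I_n(\varphi_n)-\mathcal I(J_k;X^n)=\sum_{i\ge k}\mathcal I(J_{i+1};X^n\mid J_i)\le\sum_{i\ge k}\beta(C2^{-i},2^d).$$

Moving the mass of each cube of level $k$ to one of its support points changes $\mathcal I(J_k;X^n)$ by at most $\beta(C2^{-k},(L2^k+2)^d)$. Both errors vanish as $k\to\infty$, uniformly in $n$. The same bounds hold in the Gaussian experiment.

We may therefore assume that the number of atoms is bounded. Along a subsequence, their weights and local coordinates converge. By local asymptotic normality, the posterior probability vectors in the two experiments then have the same limit law. Entropy is bounded and continuous on a finite simplex, so the claim follows in this case.

*Step 2.* In general, take a grid of side $L/\sqrt n$ with a uniform random shift. Let $J(x)\in\mathbb Z^d$ be the index of the cube containing $x$. The average of $\|J(x)-J(x')\|_1$ over the shift is $\sqrt n\|x-x'\|_1/L$. By (1), some shift gives $E\|J(\theta)-J(\hat\theta_n)\|_1\le C/L$ in both experiments.

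The entropy of a $\mathbb Z^d$-valued variable tends to zero with its first absolute moment. Hence the conditional entropy of $J=J(\theta)$ given the data is at most some $\varepsilon_L$ in both experiments, where $\varepsilon_L\to0$ as $L\to\infty$. Now

$$\mathcal I_n(\varphi_n)=H(J)-H(J|X^n)+\mathcal I(\theta;X^n\mid J),$$

and likewise in the Gaussian experiment. By Step 1, applied to the worst cube, the last terms differ by $o(1)$. Let $L\to\infty$. ■

## 3. OPTIMAL PRIORS ON NEARLY ORTHOGONAL EXPERIMENTS

Theorem 4 of Scholl (1998) describes the optimal priors of an orthogonal sum. We need a version with an error term.

**Theorem 2:** *Let the parameter set of an experiment with capacity $\mathcal C$ be divided into $k$ Borel pieces with finite capacities $\mathcal C^{(i)}$. Put*

$$\overline{\mathcal C}:=\log\sum_ie^{\mathcal C^{(i)}},\qquad\pi_i:=e^{\mathcal C^{(i)}-\overline{\mathcal C}}.$$

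*Let $\varphi=\sum p_i\varphi^{(i)}$ be the corresponding decomposition of a prior, and let $J$ be the index of the piece.*

1. *We have*
$$\overline{\mathcal C}-\mathcal I(\varphi)=K(p,\pi)+\sum_ip_i\big(\mathcal C^{(i)}-\mathcal I(\varphi^{(i)})\big)+H(J|X).$$
*In particular, $\mathcal C\le\overline{\mathcal C}$.*

2. *If some rule identifies the piece with error probability at most $\tau\le1/2$ for every parameter, then*
$$\mathcal C\ge\overline{\mathcal C}-\beta(\tau,k),\qquad K(p,\pi)\le\mathcal C-\mathcal I(\varphi)+\beta(\tau,k).$$

**Proof:** Part 1 rearranges the chain rule $\mathcal I(\varphi)=H(p)-H(J|X)+\sum p_i\mathcal I(\varphi^{(i)})$. In part 2, Fano's inequality gives $H(J|X)\le\beta(\tau,k)$. Taking $p=\pi$ and nearly optimal $\varphi^{(i)}$ proves the first inequality. The second then follows from part 1. ■

By (1), part 2 applies with $\tau=C/(g\sqrt n)$ to pieces of $\Theta$ at mutual distance at least $g$.

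Let $\mathcal N(\varepsilon)$ be the largest size of an $\varepsilon$-separated subset of $\Theta$. Then

$$\mathcal C_n=\Gamma(\sqrt n\,\Theta)+O(1),\qquad\Gamma(t\Theta)=\log\mathcal N(1/t)+O(1).\tag{6}$$

For the first relation, divide $\Theta$ into a fixed number of small pieces and use Theorems 1 and 2 with (2). For the upper bound in the second, cover $\Theta$ by $\mathcal N(1/t)$ balls of radius $1/t$. For the lower bound, apply (3) to the uniform prior on a separated set.

Thus $\Theta$ has box dimension $s$ exactly when $\mathcal C_n/\log n\to s/2$, in agreement with Haussler and Opper (1997).

## 4. CONVERGENCE AND DIVERGENCE ON CANTOR SETS

In this section $d=1$ and $\Theta$ has void interior. So $\Theta$ has finite partitions into compact pieces of arbitrarily small diameter. We put

$$F(t):=e^{\Gamma(t\Theta)}.$$

We first transfer the problem to the normal family.

**Theorem 3:** *Suppose that the optimal priors of the family $N(\theta,1)$, $\theta\in\Theta$, converge weakly to $\omega$. For a regular family, let $\omega_n$ be the prior proportional to $F(\sqrt{nI(\theta)})\,\omega(d\theta)$. Then*

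$$\mathcal C_n=\log\int F\big(\sqrt{nI(\theta)}\big)\,\omega(d\theta)+o(1),$$

*and every asymptotically optimal sequence satisfies $\int g\,d\varphi_n-\int g\,d\omega_n\to0$ for all continuous $g$.*

**Proof:** Fix $\varepsilon>0$. Partition $\Theta$ into compact pieces $B_i$ of diameter at most $\varepsilon$, so small that Theorem 1 applies and that $\log I$ varies by at most $\varepsilon$ on each. Choose $\theta_i\in B_i$.

Theorem 2, applied to the normal family, gives $e^{\Gamma(tB_i)}/F(t)\to\omega(B_i)$ along $t=\sqrt n$. By (2) this holds for real $t\to\infty$. Also by (2), the ratios $F(\sqrt{nI(\theta)})/F(\sqrt n)$ are bounded away from $0$ and $\infty$. For the given family, Theorem 1 therefore yields

$$\begin{aligned}e^{\mathcal C_n(B_i)}&=e^{O(\varepsilon)}\big(\omega(B_i)+o(1)\big)F\big(\sqrt{nI(\theta_i)}\big)\\&=e^{O(\varepsilon)}\int_{B_i}F\big(\sqrt{nI}\big)\,d\omega+o\big(F(\sqrt n)\big).\end{aligned}$$

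A second application of Theorem 2 gives the capacity up to $O(\varepsilon)+o(1)$. With Pinsker's inequality, it also gives $\sum_i|\varphi_n(B_i)-\omega_n(B_i)|=O(\varepsilon)+o(1)$. Let $\varepsilon\to0$. ■

It follows that only powers of the Fisher information can take over the role of Jeffreys' rule.

**Theorem 4:** *Suppose that the optimal priors on $\Theta$ converge for every family $N(g(\theta),1)$ with $g$ smooth and $g'>0$. Suppose also that the limit $\omega$ for $g(\theta)=\theta$ is not a point mass. Then there is an $s\in[0,1]$ such that, in every regular family, all asymptotically optimal sequences converge to the prior proportional to $I(\theta)^{s/2}\omega(d\theta)$.*

**Proof:** Choose a gap of $\Theta$ with positive $\omega$-mass on both sides. For $a>0$, let $g'=1$ on the part of $\Theta$ to its left and $g'=a$ on the part to its right. By Theorem 3 and (2), $F(at)/F(t)$ converges as $t\to\infty$.

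The limit is multiplicative in $a$ and lies in $[1,a]$ for $a\ge1$. So it equals $a^s$ for some $s\in[0,1]$. By monotonicity the convergence is locally uniform in $a$, and Theorem 3 gives the assertion. ■

We now show that all the intermediate exponents occur.

**Definition 2:** *We call $\Theta$ a **self-similar Cantor set** if it is the disjoint union of its images under $N\ge2$ affine maps of $\mathbb R$ with contraction ratios $r_1,\dots,r_N\in(0,1)$. It is **lattice** if the numbers $\log r_i$ generate a discrete subgroup of $\mathbb R$.*

Let $s\in(0,1)$ solve $\sum r_i^s=1$. Then $\mathcal N(\varepsilon)$ is of exact order $\varepsilon^{-s}$. The normalized $s$-dimensional Hausdorff measure $\omega$ on $\Theta$ gives mass $r^s$ to each cylinder (iterated image of $\Theta$) of ratio $r$. See Hutchinson (1981).

**Theorem 5:** *Let $\Theta$ be a self-similar Cantor set. There is a positive continuous function $\Psi$, having every $\log r_i$ as a period, such that*

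$$F(t)=t^s\big(\Psi(\log t)+o(1)\big),$$

*and Theorem 3 applies with the normalized Hausdorff measure $\omega$.*

*If $\Theta$ is not lattice, then $\Psi$ is constant. In this case every regular family satisfies*

$$\mathcal C_n=\frac s2\log n+\log\Big(\Psi\int I^{s/2}d\omega\Big)+o(1),$$

*and every asymptotically optimal sequence satisfies*

$$\varphi_n\Longrightarrow\frac{I(\theta)^{s/2}\,\omega(d\theta)}{\int I^{s/2}d\omega}.$$

**Proof:** In the Gaussian experiment on $t\Theta$, the $N$ first-level pieces can be identified with error probability $O(e^{-ct^2})$ for some $c>0$. Also $F(t)=O(t)$. After decreasing $c$, Theorem 2 gives

$$0\le\sum_iF(r_it)-F(t)\le Ce^{-ct^2}\qquad(t\ge1).$$

Put $z(u):=e^{-su}F(e^u)$ for $u\ge0$, and $z(u):=0$ otherwise. The function $z(u)-\sum r_i^sz(u+\log r_i)$ vanishes for $u<0$. It is bounded, piecewise continuous and exponentially decaying, hence directly Riemann integrable.

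The renewal theorem (Feller, 1971, Section XI.1) now applies. In the non-lattice case, $z(u)$ converges. In the lattice case with span $\lambda$, the sequence $z(u+k\lambda)$ converges for each $u$. Call the limit $\Psi(u)$. It is positive by (6). By (2), $\log z$ is Lipschitz on $[0,\infty)$, so $\Psi$ is continuous and $z(u)-\Psi(u)\to0$.

For a cylinder $B$ of ratio $r$ we obtain $e^{\Gamma(tB)}/F(t)=F(rt)/F(t)\to r^s$. By Theorem 2, the optimal priors of the normal family converge to $\omega$. The rest follows from Theorem 3. ■

The limit is the normalized $s$-dimensional Hausdorff measure of the Fisher metric. In the lattice case there may be no limit. For $Nr<1$, let $\Theta_{N,r}\subset[0,1]$ be generated by the maps $x\mapsto rx+i(1-r)/(N-1)$, $0\le i<N$.

**Theorem 6:** *Let $\Theta$ be an affine copy of $\Theta_{N,r}$, where either*

1. *$N=2$ and $r\le1/10$, or*
2. *$r=N^{-1/s}$ for a given $s\in(0,1)$, and $N$ is sufficiently large.*

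*If $I$ takes infinitely many values on $\Theta$, then no asymptotically optimal sequence of priors converges weakly.*

**Proof:** We first show that $\Psi$ is not constant. Rescaling $\Theta$ only translates and rescales $\Psi$, so take $\Theta=\Theta_{N,r}$. Put

$$V(t):=t^s\Psi(\log t)=\lim_{k\to\infty}N^{-k}F(tr^{-k}).$$

By Theorem 2, $V\le F$. A prior on $[0,1]$ has variance at most $1/4$, so $V(1)\le\sqrt{5/4}$.

Let $b:=(1-r)/(r(N-1))$ and $t_0:=9/(2b)$. The left endpoints of the $N^k$ cylinders of level $k$ in $t_0r^{-k}\Theta$ are at least $9/2$ apart. Give them equal weights, and let $L_{xy}$ be the likelihood ratio of $y$ to $x$. Since $\log(1+a)\le\sqrt a$,

$$H(\theta\mid\theta+Z)\le\max_xE_x\log\Big(1+\sum_{y\ne x}L_{xy}\Big)\le\max_x\sum_{y\ne x}E_x\sqrt{L_{xy}}=\max_x\sum_{y\ne x}e^{-|y-x|^2/8}.$$

The last sum is at most $2\sum_{j\ge1}e^{-81j^2/32}<0.16$. In case 1, each point has one neighbour at distance $9/2$ and all others at least nine times as far away, so the sum is below $0.08$. Hence $V(t_0)\ge e^{-0.16}$ in general, and $V(t_0)\ge e^{-0.08}$ in case 1.

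If $\Psi$ were constant, then $(2b/9)^s=V(1)/V(t_0)$. This ratio is less than $1.32$, and less than $1.22$ in case 1. But in case 1,

$$(2b/9)^s\ge(5r)^{-s}=2\cdot5^{-s}\ge2\cdot5^{-\log_{10}2}>1.23,$$

while in case 2 we have $b\to\infty$ as $N\to\infty$. So $\Psi$ is not constant.

Now put $\ell:=\frac12\log I$. Modulo $\log(1/r)$, the sequence $\frac12\log n$ accumulates everywhere. By Theorems 3 and 5, each prior proportional to

$$I(\theta)^{s/2}\,\Psi(u+\ell(\theta))\,\omega(d\theta),\qquad u\in\mathbb R,$$

is a limit point of every asymptotically optimal sequence.

Suppose these priors coincide. Since $\omega$ has full support, $\Psi(u+\ell(\theta))/\Psi(u+\ell(\theta'))$ is then independent of $u$ for all $\theta,\theta'\in\Theta$. Averaging its logarithm over a period shows that it equals $1$. So every difference $\ell(\theta)-\ell(\theta')$ is a period of $\Psi$. The periods of a non-constant continuous function are discrete, and $\ell$ is bounded. Thus $\ell(\Theta)$ is finite, contrary to the assumption. ■

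**Example 1:** *Restrict the Bernoulli experiment to the success probabilities whose decimal digits are all $3$ or $7$. This set is an affine copy of $\Theta_{2,1/10}$, and $I(\theta)=1/(\theta(1-\theta))$. Every hypothesis of Scholl's theorem holds except that of non-void interior, and no sequence of optimal priors converges.*

## 5. A LOWER BOUND FOR EVERY PRIOR

We return to arbitrary compact sets and state the main result.

**Theorem 7:** *Let the family be regular and let $\Theta$ be compact.*

1. *Let $d=1$. Unless the box dimension of $\Theta$ exists and equals $0$ or $1$,*
$$\inf_{w\in\mathrm{Prob}\Theta}\ \limsup_{n\to\infty}\big(\mathcal C_n-\mathcal I_n(w)\big)>0.$$

2. *Let $d$ be arbitrary, and let $\mathcal C_n=\frac s2\log n+O(1)$ with $s$ not an integer. Then there are $\delta>0$ and $T<\infty$ such that, for all sufficiently large $n$,*
$$\inf_{w\in\mathrm{Prob}\Theta}\ \max_{n\le m\le Tn}\big(\mathcal C_m-\mathcal I_m(w)\big)\ge\delta.$$

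By (6), both parts apply to every self-similar Cantor set. Note that the prior in part 2 may depend on $n$.

The idea is the following. An optimal prior has constant Kullback Leibler risk on its support. Magnifying a prior which is nearly optimal for many sample sizes produces a measure with constant risk at every noise level. Such measures are very rigid.

We begin with some properties of $D_\nu$ for tempered $\nu$. Put $q(z):=\int e^{-|z-ty|^2/2}\nu(dy)$. Then $|\log q(z)|\le C(1+|z|^2)$, locally uniformly in $t$, and

$$D_\nu(t,x)=-d/2-E\log q(tx+Z).$$

**(a)** $D_\nu$ is continuous in $(t,x)$. It is real analytic in $x$, being a Gaussian convolution of a function of quadratic growth.

**(b)** Let $\nu_j\to\nu\ne0$ vaguely, under a common polynomial growth bound. Then $D_{\nu_j}(t,\cdot)\to D_\nu(t,\cdot)$ locally uniformly, with all derivatives. Indeed, $q_j\to q$ pointwise, and the bound on $\log q_j$ is uniform for large $j$.

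**(c)** If $D_\nu(1,\cdot)$ is constant, then $\nu$ is a multiple of Lebesgue measure. Gaussian convolution is injective on tempered distributions, and we apply this first to $\log q$ and then to $\nu$.

**(d)** At an atom $x$ we have $D_\nu(t,x)\le-\log\nu\{x\}$, strictly unless $\nu$ is a point mass. Moreover $D_\nu(t,x)\to-\log\nu\{x\}$ as $t\to\infty$. This follows by dominated convergence, since the points $y\neq x$ contribute at most $e^{|Z|^2}\int_{y\ne x}e^{-t^2|y-x|^2/4}\nu(dy)$ to the defining integral.

**Definition 3:** *A pair $(\nu,c)$ is **balanced** if $\nu$ is tempered with $0\in\operatorname{supp}\nu$, the function $c:\mathbb R\to\mathbb R$ is non-decreasing and $d$-Lipschitz with $c(0)=0$, and*

$$D_\nu(e^u,x)=c(u)\qquad\text{for all }u\in\mathbb R,\ x\in\operatorname{supp}\nu.$$

*We call $c$ the **profile** of the pair.*

A balanced pair can be magnified at any $x_0\in\operatorname{supp}\nu$. Map $\nu$ by $y\mapsto e^v(y-x_0)$ and multiply it by $e^{c(v)}$. The result is balanced, with profile $c_v:=c(v+\cdot)-c(v)$.

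**Lemma 1:** *Every sequence of balanced pairs has a subsequence converging to a balanced pair, the measures as in (b) and the profiles locally uniformly.*

**Proof:** By (3) at $x=0$, a balanced pair satisfies

$$\nu\{|y|\le R\}\le e^{1/2}R^d,\qquad\int e^{-t^2|y|^2/4}\nu(dy)\ge e^{-d}t^{-d}\qquad(R,t\ge1).$$

The first bound and the Arzelà–Ascoli theorem provide a convergent subsequence. The second bound passes to the limit and shows that $0$ belongs to its support. Every support point of the limit is a limit of support points, so (b) completes the proof. ■

Write $\Lambda(u):=\mathcal C_{\lceil e^{2u}\rceil}$. This function is non-decreasing.

**Lemma 2:** *Let $v_j\to\infty$, and let $w_j$ be priors. Suppose that for each real $u$ we have $\mathcal C_m-\mathcal I_m(w_j)\to0$ at $m=\lceil e^{2(v_j+u)}\rceil$. Then, along a subsequence, $\Lambda(v_j+\cdot)-\Lambda(v_j)$ converges pointwise to the profile of a balanced pair.*

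**Proof:** *Step 1: separated pieces.* Put $t_j:=e^{v_j}$. Take a grid of side $1/v_j$, and delete from $\Theta$ all points within $t_j^{-1/2}$ of its faces. Averaging over shifts of the grid, we can arrange that the deleted $w_j$-mass $a_j$ tends to zero. Let $w_j'$ be the conditional prior on the remaining set. The chain rule gives

$$(1-a_j)\big(\mathcal C_m-\mathcal I_m(w_j')\big)\le\mathcal C_m-\mathcal I_m(w_j)+h(a_j)\longrightarrow0.\tag{7}$$

The cubes divide the remaining set into $O(v_j^d)$ non-empty pieces $B$. Theorem 2 applies to them with $\tau=O(t_j^{-1/2})$, so that $\beta\to0$. Let $A_B$ be the value of $A$ at a point of $B$, and put

$$\Lambda_j(u):=\log\sum_Be^{\Gamma(e^ut_jA_BB)}.$$

By Theorems 1 and 2, this is the capacity of the remaining set up to $o(1)$. Hence (7) gives $\Lambda_j(u)=\Lambda(v_j+u)+o(1)$. By (2), $\Lambda_j$ is non-decreasing and $d$-Lipschitz. Pass to a subsequence along which $\Lambda_j-\Lambda_j(0)$ converges to a function $c$.

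*Step 2: the risk is nearly constant.* Let $\sigma_B$ be the image of the restriction $w_j'|_B$ under $\theta\mapsto t_jA_B\theta$, and let $p_B$ be its mass. For $p_B>0$ put

$$\xi_{B,u}(y):=D_{\sigma_B}(e^u,y)-\Lambda_j(u).$$

Since $D_{p\nu}=D_\nu-\log p$, the inequality in (4) gives $\sum_B\int e^{\xi_{B,u}}d\sigma_B\le1$. The identity in (4), Theorem 1 and the chain rule give

$$\sum_B\int\xi_{B,u}\,d\sigma_B\ge\mathcal I_m(w_j')-\Lambda_j(u)-o(1)=-o(1).$$

Therefore $\sum_B\int(e^{\xi_{B,u}}-1-\xi_{B,u})\,d\sigma_B\to0$. So $\xi_{B,u}$ tends to zero in probability for each $u$.

Enumerate the rationals as $u_1,u_2,\dots$ and set $R_B:=\sum_i2^{-i}\min(1,|\xi_{B,u_i}|)$. There are numbers $\delta_j>0$ tending to zero with $\sum_B\int R_B\,d\sigma_B\le\delta_j$. For each $j$, fix a piece with $p_B>0$ and $\int R_B\,d\sigma_B\le\delta_jp_B$. We write $\sigma$ and $R$ for its measure and function.

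*Step 3: choice of a centre.* Let $\sigma[x]$ be the mass of the closed unit ball at $x$. The integral of $1/\sigma[x]$ with respect to $\sigma$ over a cube of diameter $1$ is at most $1$. Summing over such cubes gives

$$\int\frac{(1+|y-x|)^{-d-1}}{\sigma[x]}\,\sigma(dx)\le C_d\qquad\text{for all }y.$$

By Fubini's theorem, there is an $x_j$ with $\sigma[x_j]>0$ and

$$\frac1{\sigma[x_j]}\int\frac{1+R(y)/\delta_j}{(1+|y-x_j|)^{d+1}}\,\sigma(dy)\le2C_d.\tag{8}$$

Move the origin to $x_j$, and put $\nu_j:=\sigma/\sigma[x_j]$. These measures give mass $1$ to the closed unit ball, and by (8) they obey a common polynomial growth bound. Along a subsequence they converge vaguely to a tempered measure $\nu$.

By (8), the integral of $R$ with respect to $\nu_j$ over any bounded set tends to zero. So every $y\in\operatorname{supp}\nu$ is a limit of points $y_j$ with $R(y_j)\to0$. For rational $u$, (b) now gives

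$$D_\nu(e^u,y)=\lim_j\big(\Lambda_j(u)+\log\sigma[x_j]\big)=c(u)+a,$$

where $a$ depends neither on $u$ nor on $y$. By continuity this holds for all $u$. Multiplying $\nu$ by $e^a$ and moving a support point to $0$ gives a balanced pair. ■

**Lemma 3:**

1. *If $c$ is the profile of a balanced pair, then the locally uniform closure of $\{c_v:v\in\mathbb R\}$ contains the function $u\mapsto ku$ for some integer $k$.*
2. *For $d=1$, every profile is either the identity or bounded above.*
3. *For $d=1$, there is an integer $M\ge1$ such that every profile with $c(M)\le1/M$ satisfies $\sup c\le1$.*

**Proof:** 1. Among the balanced pairs whose profile lies in this closure, choose one for which the linear span $W$ of the support has the least dimension $k$. On $W$, the function $D_\nu$ is the same whether it is computed in $W$ or in $\mathbb R^d$. If $D_\nu(1,\cdot)$ is constant on $W$, then by (c) $\nu$ is a multiple of Lebesgue measure on $W$ (a point mass if $k=0$). Its profile is then $ku$.

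Otherwise, $D_\nu(1,\cdot)$ is a non-zero analytic function on $W$ which vanishes on $\operatorname{supp}\nu$. Consider a partial derivative of least order that does not vanish identically on $\operatorname{supp}\nu$. Going down one order, we find a smooth function which vanishes on the support and has non-zero gradient at some support point $x_0$.

Magnify at $x_0$ with $v\to\infty$, and apply Lemma 1. The limit is supported in the hyperplane of $W$ orthogonal to that gradient, and its profile lies in the same closure. This contradicts the choice of $k$.

2. If $D_\nu(1,\cdot)$ is constant, then $c(u)=u$ by (c). Otherwise its zeros are isolated. Then $0$ is an atom, and $c\le-\log\nu\{0\}$ by (d).

3. Suppose there are balanced pairs $(\nu_j,c_j)$ with $c_j(j)\le1/j$ and $\sup c_j>1$. A limit $(\nu,c)$ has $c=0$ on $[0,\infty)$. As in part 2, $0$ is an atom of $\nu$, and (d) forces $\nu$ to be the unit mass at $0$. Thus $D_\nu(1,x)=x^2/2$.

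By (b), $D_{\nu_j}(1,\cdot)$ is strictly convex on $[-1,1]$ for large $j$ in the subsequence. So $\nu_j$ has at most two support points there. Their total mass tends to $1$, so one of them eventually has mass greater than $1/e$. By (d), $\sup c_j<1$, a contradiction. ■

**Proof of Theorem 7:** We start with part 2. If it fails, there are $n_j\to\infty$ and priors $w_j$ which are within $1/j$ of the capacity for all $m\in[n_j,j^2n_j]$. Apply Lemma 2 with $v_j=\frac12\log(jn_j)$. Since $\Lambda(u)=su+O(1)$ as $u\to\infty$, the resulting profile satisfies

$$|c(u)-c(u')-s(u-u')|\le C\qquad\text{for all }u,u'.$$

This inequality passes to the functions $c_v$ and their limits. By Lemma 3(1), it holds for $u\mapsto ku$ with $k$ an integer. Hence $s=k$, a contradiction.

For part 1, suppose that the infimum is zero. By a diagonal choice, every sequence $v_j\to\infty$ then admits priors $w_j$ as in Lemma 2. So every sequence $\Lambda(v_j+\cdot)-\Lambda(v_j)$ has a subsequence converging to a profile.

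If all these profiles are the identity, then $\Lambda(v+1)-\Lambda(v)\to1$. Thus $\Lambda(v)/v\to1$, and the box dimension is $1$.

Otherwise one of them is bounded above, by Lemma 3(2). Call $v$ *flat* if $\Lambda(v+M)-\Lambda(v)<1/M$. The bounded profile shows that there are arbitrarily large flat points.

Fix $L\ge4M^2$. Every sufficiently large flat $v$ satisfies

$$\Lambda(v+L)-\Lambda(v)<2.$$

Indeed, a sequence of exceptions would yield a profile with $c(M)\le1/M$ and $c(L)\ge2$, contrary to Lemma 3(3).

The interval $[v+L/2,v+L]$ contains $2M$ consecutive intervals of length $M$. On one of them $\Lambda$ increases by less than $1/M$, so its left endpoint is again flat. Iterating, we obtain a sequence of points with gaps between $L/2$ and $L$, such that $\Lambda$ increases by less than $2$ across each gap. Hence $\limsup\Lambda(v)/v\le4/L$. As $L$ is arbitrary, the box dimension is $0$. ■

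The difference between the two parts of the theorem is real.

**Example 2:** *For every $s\in(0,1)$ there is a compact $\Theta\subset\mathbb R^2$ of box dimension $s$ on which the family $N(\theta,\mathrm{Id})$ has an asymptotically optimal prior.*

**Proof:** Identify $\mathbb R^2$ with $\mathbb C$. Put $\rho_k:=2^{-k^2}$, $N_k:=\lceil4^{sk}\rceil$ and $g_k:=\rho_k/N_k$. The ratio $\rho_{k+1}/g_k$ is of order $4^{-(1-s)k}$. For a large $k_0$, let

$$\Theta:=\Big\{\sum_{k\ge k_0}\rho_k\zeta_k:\ \zeta_k^{N_k}=1\Big\}.$$

Let $w$ make the digits $\zeta_k$ independent and uniform.

Given $t=\sqrt n$, choose $k$ with $(g_{k-1}\rho_k)^{-1/2}\le t<(g_k\rho_{k+1})^{-1/2}$. The digits before the $k$th divide $\Theta$ into $M_k=\prod_{k_0\le i<k}N_i$ translates of one set. These have equal $w$-mass and mutual distance at least $g_{k-1}$. Since $tg_{k-1}$ grows exponentially in $k$ and $\log M_k=O(k^2)$, the Fano term in Theorem 2 tends to zero. By part 1 of that theorem, it remains to show that $w$ is nearly optimal within a piece.

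Displacing a Gaussian mean $Y$ by a possibly dependent vector $\xi$ with $|\xi|\le\varepsilon$ changes the information by at most $\varepsilon\sqrt2$. Indeed, the entropy of $Y_a=Y+a\xi+Z$ has derivative $E[\xi\cdot E(Z|Y_a)]$ with respect to $a$. As $t\rho_{k+1}\to0$, we may therefore discard all digits after the $k$th. What remains is a regular polygon, on which the uniform prior is optimal by symmetry and concavity. So $\mathcal C_n-\mathcal I_n(w)\to0$.

Finally, $\mathcal C_n=\log M_k+O(k)\sim sk^2\log2\sim\frac s2\log n$, so the box dimension is $s$ by (6). ■

## 6. CONCLUSION

On an interval, a reference prior can be described either as the limit of optimal priors or as a prior that is itself asymptotically optimal. On subsets of the line with fractional box dimension, the second description is empty. The first may still single out a prior, and Theorems 4 and 5 show how the exponent $s/2$ links Jeffreys' rule to the uniform limit that Scholl found for finite sets. By Theorem 6, however, no smoothness of the family can guarantee that a limit exists.

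Two questions remain open. The constants in Theorem 7 come from compactness and are not explicit. Also, we have shown that $\Psi$ is non-constant only for the lattice sets of Theorem 6. For the middle-thirds Cantor set, Theorem 7 excludes an asymptotically optimal prior, but we have not decided whether the optimal priors converge for every regular family.

## REFERENCES

Abbott, M.C. and Machta, B.B. (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.* **176**, 214–227.

Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Information Theory* **18**, 14–20.

Bernardo, J.M. (1979). Reference posterior distributions for Bayesian inference. *J. Roy. Statist. Soc. B* **41**, 113–147.

Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). *Efficient and adaptive estimation for semiparametric models.* Baltimore: Johns Hopkins University Press.

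Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

Blahut, R.E. (1972). Computation of channel capacity and rate distortion functions. *IEEE Trans. Information Theory* **18**, 460–473.

Borodachov, S.V., Hardin, D.P. and Saff, E.B. (2007). Asymptotics of best-packing on rectifiable sets. *Proc. Amer. Math. Soc.* **135**, 2369–2380.

Clarke, B.S. and Barron, A.R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Planning and Inference* **41**, 37–60.

Feller, W. (1971). *An introduction to probability theory and its applications*, Vol. II (2nd ed.). New York: Wiley.

Firdaus, I M.T.H., Barletta, L. and Dytso, A. (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25**, 2451–2492.

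Hutchinson, J.E. (1981). Fractals and self-similarity. *Indiana Univ. Math. J.* **30**, 713–747.

Kirchheim, B. and Preiss, D. (2002). Uniformly distributed measures in Euclidean spaces. *Math. Scand.* **90**, 152–160.

Lalley, S.P. (1988). The packing and covering functions of some self-similar fractals. *Indiana Univ. Math. J.* **37**, 699–709.

Lê, H.V. and Tuzhilin, A.A. (2020). Nonparametric estimations and the diffeological Fisher metric. arXiv:2011.13418.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

Marstrand, J.M. (1964). The $(\varphi,s)$ regular subsets of $n$-space. *Trans. Amer. Math. Soc.* **113**, 369–392.

Preiss, D. (1987). Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. of Math.* **125**, 537–643.

Scholl, H.R. (1998). Shannon optimal priors on iid statistical experiments converge weakly to Jeffreys' prior. *Test* **7**, 75–94.

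Smith, J.G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* **18**, 203–219.

Wu, Y. and Verdú, S. (2011). MMSE dimension. *IEEE Trans. Information Theory* **57**, 4857–4879.
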